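\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ve}{\varepsilon}
\newcommand{\us}{\underline{s}}
\newcommand{\uu}{\underline{u}}
\newenvironment{pf}[1][Proof]
 {\par\medskip\noindent{\it #1.}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{A short proof of the Negri--Nishiyama theorem\\
on goodness of fit for small diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
Running title: A short proof for small diffusions
\end{center}

\begin{abstract}
Negri and Nishiyama tested the drift of a discretely observed diffusion with
noise level $\ve$ by means of cumulated Euler residuals. They showed that
their statistic tends in law to the maximum modulus of a Brownian motion.
We give a short proof which uses no central limit theorem and no moment
beyond the second: the residual process converges uniformly, in probability,
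to a Wiener integral with a deterministic integrand. The proof needs a mesh of
order $o(\ve)$ in place of $o(\ve^2)$, and this cannot be relaxed to $O(\ve)$.
Consistency of the test and of the variance estimator follow from the same
estimate.
\end{abstract}

\section{Introduction}

A goodness of fit test is easiest to apply when one table of critical values
serves all null models, that is, when it is {\em asymptotically distribution
free}. For continuously observed diffusions, tests of this kind were given by
Dachian and Kutoyants \cite{DK}, Negri and Nishiyama \cite{NN07} and Kutoyants
\cite{K09,K14}. For small diffusions observed at discrete times, with an unknown
diffusion coefficient, such a test is due to Negri and Nishiyama \cite{NN}.
The purpose of this paper is to give a simpler proof of their main result,
Theorem 6 of \cite{NN}. (Papers with an arXiv number are quoted in that version.)

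The model is
\begin{equation}\label{SDE}
X_t=x_0+\int_0^tS(X_s)\,ds+\ve\int_0^t\sigma(X_s)\,dW_s,\qquad t\in[0,T].
\end{equation}
The point $x_0$, the horizon $T$ and the standard Wiener process $W$ are fixed,
and $\ve\in(0,1]$ tends to zero. The null hypothesis is $H_0:S=S_0$, and
$\sigma$ is unknown. The data are as follows.

\medskip\noindent
{\bf Sampling Scheme.}
We are given $X_{t_0},\dots,X_{t_n}$, where $0=t_0<\dots<t_n=T$ is a
deterministic grid depending on $\ve$. Its mesh $h=\max_i(t_i-t_{i-1})$
satisfies $h=o(\ve)$.
\hfill$\Diamond$

\medskip\noindent
This includes the scheme of \cite{NN}, in which $h=o(\ve^2)$.

The proof in \cite{NN}, which is the only one we know of, passes from the
residual process to an intermediate random field, and from there to the
martingale $\int\sigma(X_s)\,dW_s$. It controls the oscillation of this
martingale between observation times by the Burkholder--Davis--Gundy inequality
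for fourth moments, and then applies the functional central limit theorem for
martingales. For continuous observation and known $\sigma$, Kutoyants
\cite[Section 2.2]{K09} treats the same martingale by a random time change.

We compare the residual process directly with $G=\int\sigma(x_s)\,dW_s$, where
$x$ solves (\ref{SDE}) with $\ve=0$. Since $G$ is already Gaussian, neither a
limit theorem nor a random time change is needed. Since $G$ does not depend on
$\ve$, its oscillation between observation times tends to zero simply because
its paths are continuous. What remains is one identity and one application of
Gronwall's inequality.

The ingredients are familiar in small noise asymptotics. Expanding $X$ about $x$
on the original probability space is classical; see Freidlin and Wentzell
\cite{FW} and Kutoyants \cite{K94}. It is applied in \cite[Section 2.1]{K09} to
a different test, with smooth positive coefficients. The closest argument in
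discrete time is that of Long, Shimizu and Sun \cite{LSS}, who study least
squares estimation with a smooth drift and additive L\'evy noise. They write
sums of Euler residuals as integrals, as we do, and for $n\ve\to\infty$ they
obtain a limit in probability which is a stochastic integral along $x$. The
moment bound in our Appendix is of a standard type; compare Guy, Lar\'edo and
Vergu \cite[Corollary 2.2]{GLV}. Our contribution is to show that this one bound,
under the Lipschitz condition alone, yields all the theorems of \cite{NN}.

Section 2 lists the assumptions and the tools. The main theorem is in Section 3.
Its whole proof consists of that section, the first proof in Section 6 and the
Appendix. Sections 4 and 5 concern fixed alternatives and the estimation of the
limit variance, and their proofs are also completed in Section 6.

\section{Preliminaries}

Let $x=x^S$ be the solution of $x_t=x_0+\int_0^tS(x_s)\,ds$, where $S$ is the
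true drift. We keep the three conditions of \cite{NN}.

\medskip\noindent
{\bf A1.} The functions $S$ and $\sigma$ are Lipschitz on $\mathbb R$, with
constant $C$.

\smallskip\noindent
{\bf A2.} For each $\ve$, the function $t\mapsto EX_t^2$ is bounded on $[0,T]$.

\smallskip\noindent
{\bf A3.} The number
$\Sigma=\Sigma_{S,\sigma}=(\int_0^T\sigma(x_s)^2ds)^{1/2}$ is positive.
\hfill$\Diamond$

\medskip
Condition {\bf A1} gives a unique strong solution of (\ref{SDE}), and in fact
implies {\bf A2} \cite[Section 5.2]{KS}. No uniformity in $\ve$ is assumed in
{\bf A2}. Put
\[
G(u)=\int_0^u\sigma(x_s)\,dW_s,\qquad v(u)=\int_0^u\sigma(x_s)^2ds .
\]
The integrand is deterministic, so $G$ is a continuous centered Gaussian process
with covariance $v(u\wedge u')$.

We use two further textbook facts (see \cite{KS}). The first is It\^o's isometry
with Doob's inequality: if $b$ is progressively measurable and
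$\int_0^TEb_s^2\,ds<\infty$, then
\begin{equation}\label{Doob}
E\sup_{u\le T}\Big|\int_0^ub_s\,dW_s\Big|^2
\le4E\Big|\int_0^Tb_s\,dW_s\Big|^2=4\int_0^TEb_s^2\,ds .
\end{equation}
The second is Gronwall's inequality: if $c\ge0$ and a bounded measurable function
$\varphi$ satisfies $\varphi(t)\le1+c\int_0^t\varphi(s)\,ds$ on $[0,T]$, then
$\varphi(t)\le e^{ct}$.

We write $\us=\max\{t_i:t_i\le s\}$ for the last observation time up to $s$, and
$\|\cdot\|_2$ for the norm of $L^2(P)$. The letter $c$ stands for constants
which may change from line to line, but depend neither on $\ve$, nor on the grid,
nor on time variables. Limits are taken as $\ve\downarrow0$, with $\to^p$
meaning in probability and $\to^d$ meaning in law.

\section{The asymptotically distribution free limit}

In this section $S=S_0$, and {\bf A1}--{\bf A3} hold. The residual process of
\cite{NN} is
\[
U^\ve(u)=\ve^{-1}\sum_{i\ge1:\ t_i\le u}
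\big[X_{t_i}-X_{t_{i-1}}-S_0(X_{t_{i-1}})(t_i-t_{i-1})\big],\qquad u\in[0,T].
\]
The increments of $X$ telescope, so that, whatever the true drift may be,
\begin{equation}\label{U}
\ve U^\ve(u)=X_{\uu}-x_0-\int_0^{\uu}S_0(X_{\us})\,ds .
\end{equation}
The next lemma, proved in Section 6, is the only approximation we need.

\begin{lemma}\label{approx}
$\big\|\sup_{u\le T}|U^\ve(u)-G(\uu)|\,\big\|_2\le c\,(h/\ve+\sqrt h+\ve)$.
\end{lemma}

The right side tends to zero. Also $\sup_u|G(\uu)-G(u)|\to0$ almost surely,
because $|u-\uu|\le h$ and the paths of $G$ are uniformly continuous. This proves
the following theorem, which contains the weak convergence stated in
\cite[Theorem 4]{NN}.

\begin{theorem}\label{process}
$\sup_{u\le T}|U^\ve(u)-G(u)|\to^p0$.
\end{theorem}

Given an estimator $\widehat\Sigma^\ve$ of $\Sigma$, the test rejects for large
values of
\[
D^\ve=\frac{\sup_{u\le T}|U^\ve(u)|}{\widehat\Sigma^\ve}.
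\]
For definiteness we set $D^\ve=\infty$ when $\widehat\Sigma^\ve\le0$. For a
consistent estimator the probability of this event tends to zero, by {\bf A3}.
Here is the main theorem of \cite{NN}, under our weaker condition on the mesh.

\begin{theorem}\label{main}
Assume $H_0$, {\bf A1}--{\bf A3} and $h=o(\ve)$. If
$\widehat\Sigma^\ve\to^p\Sigma_{S_0,\sigma}$, then
\[
D^\ve\to^d\sup_{t\in[0,1]}|B_t|
\]
for a standard Brownian motion $B$.
\end{theorem}

\begin{pf}
Theorem \ref{process} gives $D^\ve\to^p\sup_u|G(u)|/\Sigma$. The continuous
centered Gaussian processes $G(u)/\Sigma$ and $B_{v(u)/\Sigma^2}$ have the same
covariance, hence the same law. Finally, $v/\Sigma^2$ maps $[0,T]$ onto $[0,1]$.
\end{pf}

\section{Consistency under fixed alternatives}

Keep $S_0$ as in Section 3. The alternatives considered in \cite{NN} form the
class $\cal S$ of drifts $S$ for which {\bf A1}--{\bf A3} hold and the function
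\[
m(u)=\int_0^u\big(S(x^S_s)-S_0(x^S_s)\big)\,ds,\qquad u\in[0,T],
\]
is not identically zero.

\begin{lemma}\label{alt}
If the true drift $S$ belongs to $\cal S$, then
$\|\ve U^\ve(u)-m(u)\|_2\le c\,(\ve+h)$ for every $u\in[0,T]$.
\end{lemma}

Choose $u$ with $m(u)\ne0$. When $\widehat\Sigma^\ve>0$ we have
$D^\ve\ge|\ve U^\ve(u)|/(\ve\widehat\Sigma^\ve)$, and the numerator tends to
$|m(u)|$ in probability. This gives the next theorem, which implies the
conclusion $D^\ve\ne O_P(1)$ of \cite[Theorem 8]{NN}.

\begin{theorem}\label{power}
Let $S\in\cal S$, and suppose that $\ve\widehat\Sigma^\ve\to^p0$, as is the case
for every consistent estimator. Then $P(D^\ve>z)\to1$ for every $z>0$.
\end{theorem}

\section{Estimators for $\Sigma_{S,\sigma}$}

For a fixed Lipschitz function $f$, define
\[
\widehat\Sigma^\ve_f=\ve^{-1}\Big(\sum_{i=1}^n
\big[X_{t_i}-X_{t_{i-1}}-f(X_{t_{i-1}})(t_i-t_{i-1})\big]^2\Big)^{1/2}.
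\]
The estimator of \cite{NN} has $f=0$. Subtracting a drift before squaring is the
usual practice in Euler contrasts, as in S\o rensen and Uchida \cite{SU}.

\begin{theorem}\label{variance}
Assume {\bf A1}, {\bf A2} and $h=o(\ve)$. Then $\ve\widehat\Sigma^\ve_f\to^p0$.
If moreover $h=o(\ve^2)$ or $f=S$, then
$\widehat\Sigma^\ve_f\to^p\Sigma_{S,\sigma}$.
\end{theorem}

The case $f=0$, $h=o(\ve^2)$ gives \cite[Theorem 9]{NN}. The choice $f=S_0$ meets
the requirements of both Theorem \ref{main} and Theorem \ref{power} whenever
$h=o(\ve)$.

\section{Proofs}

Write $X=x+\ve Z$. Lemma \ref{moment} in the Appendix states that
$\|Z_t-Z_r\|_2\le c|t-r|^{1/2}$. Since $Z_0=0$ and $x$ has a bounded derivative
on $[0,T]$, it follows that
\begin{equation}\label{bounds}
\|X_s-x_s\|_2\le c\,\ve,\qquad\|X_s-X_{\us}\|_2\le c\,(h+\ve\sqrt h).
\end{equation}

\begin{pf}[Proof of Lemma \ref{approx}]
Substituting (\ref{SDE}) into (\ref{U}), with $S=S_0$, we get
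\begin{equation}\label{identity}
U^\ve(u)-G(\uu)=\int_0^{\uu}a_s\,ds+\int_0^{\uu}b_s\,dW_s,
\end{equation}
where $a_s=\ve^{-1}(S(X_s)-S(X_{\us}))$ and $b_s=\sigma(X_s)-\sigma(x_s)$.
By {\bf A1} and (\ref{bounds}),
\begin{equation}\label{ab}
\|a_s\|_2\le c\,(h/\ve+\sqrt h),\qquad\|b_s\|_2\le c\,\ve .
\end{equation}
By the Cauchy--Schwarz inequality and (\ref{Doob}),
\[
E\sup_{u\le T}|U^\ve(u)-G(\uu)|^2\le2T\int_0^TEa_s^2\,ds+8\int_0^TEb_s^2\,ds .
\]
Inserting (\ref{ab}) proves the lemma.
\end{pf}

The rest of this section is not needed for Theorem \ref{main}.

\begin{pf}[Proof of Lemma \ref{alt}]
We have $m(u)=x_u-x_0-\int_0^uS_0(x_s)\,ds$. Subtracting this from (\ref{U}),
\[
\ve U^\ve(u)-m(u)=(X_{\uu}-x_u)
-\int_0^{\uu}\big(S_0(X_{\us})-S_0(x_s)\big)\,ds+\int_{\uu}^uS_0(x_s)\,ds .
\]
By (\ref{bounds}), $\|X_{\us}-x_s\|_2\le c\,(\ve+h)$ for all $s$. As $S_0$ is
Lipschitz, this bounds the first two terms. The third has modulus at most $ch$.
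\end{pf}

\begin{pf}[Proof of Theorem \ref{variance}]
The increments $g_i=G(t_i)-G(t_{i-1})$ are independent centered Gaussian
variables, with variances $v_i\le ch$ whose sum is $\Sigma^2$. Let
$Q=(\sum_ig_i^2)^{1/2}$. Then $Q^2$ has mean $\Sigma^2$ and variance
$2\sum_iv_i^2\le ch$, so $Q\to^p\Sigma$.

Put $a^f_s=\ve^{-1}(S(X_s)-f(X_{\us}))$. By (\ref{SDE}),
\[
\ve^{-1}\big[X_{t_i}-X_{t_{i-1}}-f(X_{t_{i-1}})(t_i-t_{i-1})\big]-g_i
=\int_{t_{i-1}}^{t_i}a^f_s\,ds+\int_{t_{i-1}}^{t_i}b_s\,dW_s .
\]
The triangle inequality in $\mathbb R^n$, followed by the Cauchy--Schwarz
inequality and the isometry on each interval, gives
\begin{equation}\label{Q}
E|\widehat\Sigma^\ve_f-Q|^2\le2h\int_0^TE(a^f_s)^2ds+2\int_0^TEb_s^2\,ds .
\end{equation}
The bounds (\ref{ab}) hold for any true drift satisfying {\bf A1}. Also
$\|a^f_s\|_2\le c/\ve$, by (\ref{bounds}) and the linear growth of $S$ and $f$.
So the right side of (\ref{Q}) is at most $c\,(h/\ve^2+\ve^2)$. This proves the
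first assertion, and the second when $h=o(\ve^2)$. If $f=S$, then $a^f=a$, and
the right side of (\ref{Q}) tends to zero by (\ref{ab}).
\end{pf}

\noindent{\bf Remark.}
Theorem \ref{main} is false with $h=O(\ve)$ in place of $h=o(\ve)$. Take
$S_0(y)=y$, $\sigma\equiv1$, $x_0=T=\widehat\Sigma^\ve=1$, and equally spaced
times with $h/\ve\to2\lambda\in(0,\infty)$. In (\ref{identity}) we then have
$G=W$, $b=0$ and $a_s=\ve^{-1}(e^s-e^{\us})+Z_s-Z_{\us}$. Uniformly in $u$,
\[
\ve^{-1}\int_0^{\uu}(e^s-e^{\us})\,ds
=\frac{e^{\uu}-1}{\ve}\Big(1-\frac h{e^h-1}\Big)\to\lambda(e^u-1),
\]
while $E\int_0^1|Z_s-Z_{\us}|\,ds\le c\sqrt h$. Hence
$D^\ve\to^p\sup_{u\le1}|W_u+\lambda(e^u-1)|$. This limit exceeds $z$ with
probability at least $P(W_1>z-\lambda(e-1))$. For large $z$, that is greater than
$4P(W_1>z)$, which bounds $P(\sup_{t\le1}|B_t|>z)$ by the reflection principle.

\section*{Appendix}

It remains to prove the moment bound behind (\ref{bounds}).

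\begin{lemma}\label{moment}
Under {\bf A1} and {\bf A2}, the process $Z=(X-x)/\ve$ satisfies
\[
E|Z_t-Z_r|^2\le c\,(t-r),\qquad0\le r\le t\le T,\quad0<\ve\le1 .
\]
\end{lemma}

\begin{pf}
Subtracting the equations for $X$ and $x$, we get
\[
Z_t-Z_r=\int_r^t\frac{S(X_s)-S(x_s)}{\ve}\,ds+\int_r^t\sigma(X_s)\,dW_s .
\]
The two integrands have modulus at most $C|Z_s|$ and
$\max_{u\le T}|\sigma(x_u)|+C|Z_s|$, respectively. By the Cauchy--Schwarz
inequality and the isometry,
\begin{equation}\label{self}
E|Z_t-Z_r|^2\le c\int_r^t\varphi(s)\,ds,\qquad\mbox{where }\varphi(s)=1+EZ_s^2 .
\end{equation}
For each $\ve$ the function $\varphi$ is bounded, by {\bf A2}. With $r=0$,
(\ref{self}) reads $\varphi(t)\le1+c\int_0^t\varphi(s)\,ds$, so
$\varphi\le e^{cT}$ by Gronwall's inequality. Now insert this bound in
(\ref{self}).
\end{pf}

\end{document}
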